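# The Number of Facts Needed for Polynomial-Time Model Inference

Claude

*Autonomous unpublished manuscript*

## Abstract.

Shapiro's model inference problem asks for a theory of an unknown model whose ground atoms can all be tested by experiment. We ask how many facts, counting both experiments and counterexamples, this takes in polynomial time. We treat the finite Horn case: there are $\ell$ ground atoms, and the model is axiomatized by an unknown subset of $N$ candidate clauses. With unlimited time, $N$ facts always suffice.

We give a randomized polynomial-time algorithm that uses $O(\sqrt{N\ell})$ facts in expectation, when clauses have boundedly many atoms in their conditions. The main result is that this is essentially optimal in the worst case, provided there are one-way functions secure against polynomial-size circuits. For every $\varepsilon>0$ and every ratio $N\approx\ell^\alpha$, $0\le\alpha<1$, there are problems with two atoms per condition on which no polynomial-time algorithm identifies the model from $(N\ell)^{1/2-\varepsilon}$ facts. That many experiments do not even allow it to predict a designated set of atoms appreciably better than by tossing coins. No predicate is hidden, and conjectures may have any form.

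Under the same assumption, a small true theory does not remove the difficulty. With $w\ge2$ atoms per condition, besides known background atoms, a theory of $\ell^\varepsilon$ clauses drawn from a long list can require $\ell^{1-1/w-\varepsilon}$ facts.

## 1. Introduction.

The question studied here is this:

> *A scientist holds a list of candidate laws, and knows that some of them together explain her domain. Every statement that occurs in such an explanation can be checked directly. How many observations does she need, if she must also finish her calculations in reasonable time?*

Shapiro [Shapiro 81] gave her a method. She conjectures the laws not yet refuted, and when they imply something false she traces the error back, by experiments, to a single false law. He reported the number of facts used in each run of his system, and listed reducing the number of experiments among the goals of its next version. We determine the exponent of that number for the best polynomial-time method, in a finite version of his problem.

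### 1.1. Counting Facts.

Figure 1-1 shows a simple kind of inference problem. The recursive clause of a program is known, and only its base cases have to be found.

**Figure 1-1:** Inferring the Base Cases of a Program.

```
The Domain:      ℓ objects.
The Language:    p(X)                      - unknown, can be tested
                 link(X,Y,Z), needs(X,c)   - known
The Hypotheses:  p(X) ← link(X,Y,Z) & p(Y) & p(Z)
                 p(X) ← needs(X,c)         - one for each of N-1 constants c
The Theory:      The first hypothesis and an unknown subset of the others.
```

The unknown theory is described by fewer than $N$ bits, and every step of every derivation can be inspected. One might therefore expect about $N\log\ell$ facts to be enough for an efficient algorithm. If one-way functions exist, the worst case is instead about $\sqrt{N\ell}$, the geometric mean of the number of hypotheses and the number of atoms.

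Figure 1-2 collects the bounds. The *width* $w$ is the largest number of atoms of unknown truth value in the condition of a hypothesis. Both lower bounds assume one-way functions.

**Figure 1-2:** Facts Needed in the Worst Case.

| Setting | Facts | Source |
|---|---|---|
| Unlimited time | at most $N$ | Proposition 2.2 (known) |
| Polynomial time, width 1 | $O(N\log\ell)$ | Section 3.2 (known) |
| Polynomial time, width $w$ | at most $4\sqrt{wN\ell}$, in expectation | Theorem 3.1 |
| Polynomial time, width 2, $N\approx\ell^\alpha$, $\alpha<1$ | at least $(N\ell)^{1/2-\varepsilon}$ | Theorem 4.1 |
| Polynomial time, width $w\ge 2$, true theory of $\ell^\varepsilon$ clauses, $N$ large | at least $\ell^{1-1/w-\varepsilon}$ | Theorem 5.1 |

### 1.2. Relation to Earlier Work.

Contradiction backtracing [Shapiro 81] locates one false hypothesis with as many experiments as the refutation is deep. Divide-and-query [Shapiro 83] needs logarithmically many in the size of a proof tree of bounded branching. When subgoals are shared, however, the tree can be exponentially large in $\ell$.

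For shared derivations of bounded width, locating one false clause takes $\Theta(\ell/\log\ell)$ deterministic experiments in the worst case [Paul et al. 77, Dymond & Tompa 85, Chan 13]. Aldous' technique of sampling before descending [Aldous 83] lowers this to $O(\sqrt\ell)$. Applying it once per hypothesis gives inference with $O(N\sqrt\ell)$ facts. Our algorithm uses the same technique; what we add is an analysis in which one sample serves all the refutations.

A matching randomized bound of $\Omega(\sqrt\ell)$ is known for locating a false clause under an *arbitrary* truth assignment [Göös & Pitassi 18]. It does not apply to inference. Our models have $N$-bit descriptions, so no argument that ignores running time can prove a bound above $N$.

Cryptographic lower bounds for learning are well known, both with experiments [Goldreich et al. 86, Angluin & Kharitonov 95] and for recursive logic programs without them [Cohen 95]. They rely on the learner being unable to inspect the target's computation. Classes for which efficient learners need more examples than inefficient ones were constructed in [Decatur et al. 99, Servedio 00]. Private circuits [Ishai et al. 03] tolerate inspection of internal wires, but store their secret in more shares than there are probes. Here the probes far outnumber the bits of the secret.

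Our construction borrows four devices: the tree of pseudorandom seeds [Goldreich et al. 86], forward-secure generators [Bellare & Yee 03], double-rail logic [Goldschlager 77], and the hidden random paths of local search lower bounds [Aldous 83, Aaronson 06].

### 1.3. Overview of the Paper.

Section 2 defines the problem. Section 3 gives the algorithm, and two restrictions under which far fewer facts suffice. Section 4 proves the matching lower bound, by building a model whose false atoms carry out a secret computation at places that the computation itself chooses. Section 5 treats small theories.

## 2. Defining the Problem.

### 2.1. Finite Model Inference Problems.

Shapiro's algorithm has two parameters, one limiting hypotheses and one limiting derivations. We fix both, and limit derivations by the atoms they may use rather than by their length.

The language may include *background predicates* whose interpretation is known, as in Section 2.3 of [Shapiro 81]. Let $U$ be a finite set of ground atoms of the other predicates. A *hypothesis* is a definite Horn clause with a non-background conclusion. To form an *instance* of it, take a ground instance whose background atoms are true and whose other atoms lie in $U$, and delete the background atoms.

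**Definition 2.1:** A *problem* consists of a set $U$ of $\ell$ ground atoms and a list $H$ of $N$ hypotheses. It has *width* $w\ge1$ if every instance has at most $w$ atoms in its condition. For $T\subseteq H$, let $\mathrm{Con}(T)$ be the set of atoms derivable from instances of $T$. The unknown model is $M=\mathrm{Con}(T^*)$ for some $T^*\subseteq H$. Atoms of $M$ are *true*, and the other atoms of $U$ are *false*.

Thus $T^*$ is true in $M$ and is, in Shapiro's terms, an atomic-complete axiomatization of it.

An algorithm receives $U$ and the list of instances of each hypothesis. *Polynomial time* means polynomial in the length of this input, and algorithms may be randomized. Information about $M$ comes in two ways, which are the membership and equivalence queries of [Angluin 88].

1. An *experiment* names an atom and returns its truth value.
2. A *conjecture* names any subset of $U$. If it equals $M$ it is accepted, and the model is *identified*. Otherwise a teacher returns a *counterexample*, an atom on which the conjecture is wrong.

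Each experiment and each counterexample counts as one *fact*.

### 2.2. What Unlimited Computation Can Do.

**Proposition 2.2:** With unlimited time, $N$ facts suffice, and $m\log_2(N+1)$ suffice if it is known that $|T^*|\le m$. If $\mathrm P=\mathrm{NP}$, then $O(N)$ facts suffice in polynomial time.

**Proof:** This is the halving algorithm [Littlestone 88]. Conjecture the majority vote of the theories consistent with the facts so far. Each counterexample eliminates at least half of them. If $\mathrm P=\mathrm{NP}$, the votes can be counted within a factor 1.1 in polynomial time [Stockmeyer 85], and each counterexample eliminates at least a third. ■

A lower bound much above $N$ therefore needs a complexity assumption. Throughout, "one-way functions exist" means that there are functions that are one-way against polynomial-size circuits.

### 2.3. Hard Families.

Consider a family of problems indexed by an integer $\lambda\to\infty$, with inputs of length polynomial in $\lambda$. Each problem comes with a distribution on $T^*$ and a public *test set* $O\subseteq U$. A *predictor* is a polynomial-time algorithm that performs experiments and then guesses the truth value of every atom of $O$. Its *score* is the expected fraction of correct guesses.

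**Definition 2.3:** The family is *$q$-hard* if both of the following hold.

1. Every predictor that performs at most $q$ experiments has score at most $1/2+o(1)$.
2. There is a teacher against which every polynomial-time algorithm has probability $o(1)$ of identifying $M$ from at most $q$ facts.

It is enough to bound the scores of predictors.

**Lemma 2.4:** Let $E$ be polynomially bounded in $\lambda$. Suppose every predictor with at most $E$ experiments has score at most $1/2+o(1)$. Then the family is $q$-hard whenever $(q+1)\lambda\le E$.

**Proof:** Condition 1 is immediate. For condition 2, let the teacher check each conjecture on $\lambda$ random atoms of $O$ and return a wrong one if it finds one. Otherwise the conjecture *passes*, and the teacher accepts it or returns any counterexample.

Suppose an algorithm identifies $M$ from at most $q$ facts with probability $\pi$. A predictor can simulate it and the teacher, using $\lambda$ experiments per conjecture, and output the first conjecture that passes. If the algorithm halts or needs more than $q$ facts before then, the predictor tosses coins. This takes at most $(q+1)\lambda$ experiments.

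Some conjecture passes with probability at least $\pi$. The probability that a conjecture wrong on more than a quarter of $O$ passes is at most $(q+1)(3/4)^\lambda=o(1)$. So the score is at least $1/2+\pi/4-o(1)$, and $\pi=o(1)$. ■

## 3. Refuting Many Hypotheses with One Sample.

### 3.1. The Algorithm.

Backtracing is short if it starts from a false atom that is derived early. Algorithm 1 obtains such starting points from one random sample, taken before any conjecture is made. No atom is tested twice, and all ties are broken by a fixed rule.

**Algorithm 1:** Model Inference from a Fixed Sample.

```
Let ρ be the largest of 1, 1/2, 1/4, ... that is at most sqrt(wN/ℓ).
Test each atom of U independently with probability ρ.
Set T to H.
repeat
    List Con(T) by forward chaining. Record for each atom an instance
        that derives it from atoms earlier in the list.
    if no listed atom is known to be false then
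        conjecture Con(T). Halt if it is accepted;
        otherwise record the counterexample.
    Set A to the first listed atom known to be false.
    Test the condition of the instance recorded for A.
    while that condition contains a false atom B do
        set A to B and test the condition of the instance recorded for A.
    Remove from T the hypothesis whose instance is recorded for A.
forever.
```

**Theorem 3.1:** On every problem of width $w$, and for every teacher, Algorithm 1 runs in polynomial time and halts with $\mathrm{Con}(T)=M$. The expected number of facts is at most $4\sqrt{wN\ell}$.

**Proof:** A hypothesis is removed only when one of its instances has a true condition and a false conclusion. Hence $T^*\subseteq T$ and $M\subseteq\mathrm{Con}(T)$ at all times, and every counterexample is a false listed atom. The *while* loop moves to earlier atoms, so it ends. Each pass that does not halt removes a hypothesis. This proves correctness and the time bound.

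If $wN\ge\ell$ then $\rho=1$, and the algorithm uses $\ell\le\sqrt{wN\ell}$ facts. Assume $wN<\ell$.

The list changes after each refutation, in a way that depends on the sample. To handle this, think of each false atom as holding a coin that shows heads if the atom is sampled. We look at the coins only when necessary. In each pass, scan the list in order, looking at the coins of the false atoms, and stop at the first atom known to be false.

Until the first conjecture, the lists and scans are determined by $M$ and the coins already seen. By the first conjecture, the coins of all false atoms in $\mathrm{Con}(T)$ have been seen. Since $\mathrm{Con}(T)$ only shrinks, no new coin is seen afterwards, whatever the teacher does. So the coins seen form an initial segment of a sequence of independent tosses of bias $\rho$.

Each newly seen head ends a scan and leads to a removal, and after $N$ removals the list is empty. The expected number of tails seen is therefore at most $N(1-\rho)/\rho$.

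Now count the values taken by $A$. At most $N$ of them are starting values. Every other value precedes the starting value of its pass, so it was not known to be false when the pass began. Its coin has thus been seen and shows tails. It is known to be false from then on, so it cannot occur in this role again. Hence $A$ takes at most $N/\rho$ values in expectation, each costing at most $w$ experiments.

There are at most $N\le\sqrt{wN\ell}$ counterexamples. The expected total is at most
$$\rho\ell+wN/\rho+N\le4\sqrt{wN\ell}.\qquad ■$$

### 3.2. Two Easier Cases.

In width 1, a derivation is a chain. Binary search along it finds a false instance with $\lceil\log_2\ell\rceil$ experiments, as in [Shapiro 83], so $N(1+\lceil\log_2\ell\rceil)$ facts suffice. Width 2 is therefore the first width at which a square root can appear.

The dependence on $\ell$ disappears for ground-complete theories that follow a known order. Suppose every instance derives a literal from literals on earlier atoms, and the true theory derives the correct literal on every atom. Process the atoms in order. For each one, collect the conclusions about it drawn by instances of unrefuted hypotheses whose conditions are true. At least one is correct. If they agree, accept them; otherwise one experiment settles the atom and refutes a hypothesis. In all, $N$ experiments suffice.

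## 4. Hiding a Computation Among Testable Atoms.

**Theorem 4.1:** Assume that one-way functions exist. For every $0\le\alpha<1$ and $\varepsilon>0$ there is a family of problems of the form in Figure 1-1, with $\ell\to\infty$ and $\ell^{\alpha-\varepsilon}\le N\le\ell^{\alpha+\varepsilon}$, that is $(N\ell)^{1/2-\varepsilon}$-hard.

The idea is as follows. The missing base cases spell out a secret key, by leaving a few atoms false at one secret place. These false atoms travel down a tree, computing pseudorandom values and changing place at each step, and display one bit at each leaf.

A predictor can follow the trail back from a leaf. On reaching a node it learns all the leaves below that node. We stretch the tree so that the cost of reaching a node is roughly proportional to the number of those leaves.

### 4.1. Labelled Trees.

If one-way functions exist, there is a pseudorandom generator $G:\{0,1\}^\lambda\to\{0,1\}^{4\lambda}$ [Håstad et al. 99]. That is, $G$ is computable in polynomial time, and polynomial-size circuits have negligible advantage in distinguishing its output from uniform. We write $\nu$ for any negligible quantity, meaning one that is $\lambda^{-\omega(1)}$. Since security is against circuits, one such bound covers all distinguishers of a given polynomial size.

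Take a rooted tree of polynomial size in which each node has at most two children, numbered 0 and 1. An only child has number 0. Give each node a *label* of $2\lambda$ bits, consisting of a $\lambda$-bit *seed* and a $\lambda$-bit *tag*. The root's label is uniform. If a node has seed $s$, the two halves of $G(s)$ are the labels for its children 0 and 1.

The *spine* of $v$ consists of $v$ and its ancestors. Let $\mathrm{side}(v)$ list the labels of the nodes that are off the spine but have their parent on it. From $\mathrm{side}(v)$ one can compute every label off the spine.

**Lemma 4.2:** Given $\mathrm{side}(v)$, polynomial-size circuits have only negligible advantage in distinguishing the tags on the spine of $v$ from independent uniform strings.

**Proof:** This is the hybrid argument of [Goldreich et al. 86]. Going down the spine, replace the output of $G$ at each node by a uniform string. When a node's turn comes, its seed is uniform and affects the data only through $G$. So each replacement changes the acceptance probability negligibly.

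At the end, the tags and $\mathrm{side}(v)$ are uniform and independent. Undoing the replacements for $\mathrm{side}(v)$ alone restores its true distribution and leaves the tags independent. ■

We compute $G$ in double-rail form. Bit $j$ of a string is carried by two wires, the *rails* $(j,0)$ and $(j,1)$, and rail $(j,\beta)$ is *on* when the bit equals $\beta$. By De Morgan's laws there is a polynomial-size circuit $\Gamma$, with binary AND and OR gates and no constants, that maps the rails of a label to the rails of the two labels for its children. If all its input rails are off, all its wires are off.

### 4.2. The Construction.

Let $t\ge1$ and $g$ be parameters, with $g$ a power of two and $g2^t$ polynomial in $\lambda$. The problem consists of $g$ disjoint copies of the following structure, with independent labels.

*The tree.* Start from the complete binary tree with $2^t$ leaves. Replace each vertex that has $2^i$ leaves below it by a path of $2^i$ nodes. The result has $(t+1)2^t$ nodes, and all its leaves have the same depth. The *height* of a node is its distance to the leaves below it. A node above $2^i$ leaves has height at least $2^i-1$. Therefore

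$$\text{a node of height } y\ge1 \text{ has at most } 2y \text{ leaves below it.}\tag{1}$$

*The addresses.* Each node $v$ has a secret address $\mathrm{ad}(v)\in\{0,1\}^t$. The root's address is the first $t$ bits of its tag. Any other node takes its parent's address, drops the first bit, and appends the first bit of its own tag.

*The sites.* For each node $v$ and each $z\in\{0,1\}^t$ there is a *site* $(v,z)$, containing a copy of $\Gamma$. The site also has an *exit wire* $(c,b,j,\beta)$ for each child number $c$, bit $b$ and rail $(j,\beta)$. This wire is the AND of two output rails for child $c$: rail $(j,\beta)$, and the rail saying that the first tag bit is $b$.

If $v'$ is child $c$ of $v$, then input rail $(j,\beta)$ of site $(v',z_1\cdots z_t)$ is the OR of the exit wires $(c,z_t,j,\beta)$ of the two sites
$$(v,\,0z_1\cdots z_{t-1})\quad\text{and}\quad(v,\,1z_1\cdots z_{t-1}).$$

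Input rail $(j,\beta)$ of the root's site $z$ is to be on exactly when bit $j$ of the root label is $\beta$ and the first $t$ bits of the root tag are $z$. We call these $t+1$ conditions on single bits the *requirements* of the rail.

By induction down the tree:

$$\begin{gathered}\text{the inputs of site }(v,\mathrm{ad}(v))\text{ carry the label of }v,\\ \text{and all wires in the other sites of }v\text{ are off.}\end{gathered}\tag{2}$$

*The outputs.* For each leaf $x$, a binary tree of OR gates combines, over all sites of $x$, the input rail saying that the first tag bit is 1. Its final wire $o_x$ is on exactly when the first tag bit of $x$ is 1. The *layer* of a node consists of the wires of its sites, together with these gates if it is a leaf.

*The theory.* The domain is the set of wires, and $U$ has one atom $p(X)$ for each wire. We arrange that **$p(X)$ is false exactly when wire $X$ is on.**

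- If $X$ is the OR of $Y$ and $Z$, then $\mathrm{link}(X,Y,Z)$ holds.
- If $X$ is the AND of $Y$ and $Z$, then $\mathrm{link}(X,Y,Y)$ and $\mathrm{link}(X,Z,Z)$ hold.
- For each copy $\tau$, position $j$ and bit $\beta$ there is a constant $c_{\tau,j,\beta}$. The atom $\mathrm{needs}(X,c_{\tau,j,\beta})$ holds when $X$ is a root input rail of copy $\tau$ that requires bit $j$ of the root label to be $\beta$.

No other background atoms hold. The theory $T^*$ contains the recursive clause. It contains $p(X)\leftarrow\mathrm{needs}(X,c_{\tau,j,\beta})$ exactly when bit $j$ of the root label of copy $\tau$ is *not* $\beta$.

The atom of a root input rail is then derivable exactly when one of its requirements fails. The atom of an OR gate is derivable exactly when those of both inputs are, and that of an AND gate exactly when at least one is. The circuit is acyclic, so $M$ is the set of atoms of wires that are off, as intended.

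The test set $O$ consists of the $g2^t$ atoms $p(o_x)$. For a constant $c$ depending only on $G$, and all large $\lambda$,

$$g\le N\le g\lambda^c,\qquad g4^t\le\ell\le g4^t\lambda^c.\tag{3}$$

### 4.3. A Bound on What Experiments Reveal.

**Lemma 4.3:** For a single copy, a polynomial-size predictor that performs at most $q$ experiments has score at most
$$\frac12+\frac{(t+1)q}{2^t}+\nu.$$

**Proof:** We compare the real run with a *restricted run*. The restricted run maintains a set of *open* nodes, initially the leaves. It treats an experiment in the layer of a node $u$ as follows.

- If $u$ is not open, the answer is *true*.
- If $u$ is open, let $\hat u$ be its ancestor $t$ steps up, or the root if there is no such ancestor. The whole subtree of $\hat u$ becomes open, and the correct answer is given.

A *hit* is an experiment in site $(u,\mathrm{ad}(u))$ made while $u$ is not open. By (2), the two runs coincide unless the restricted run has a hit.

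Call a node $v$ *covered* as long as no node $\hat u$ chosen so far lies on its spine. A node other than a leaf is covered exactly when it is not open. A leaf is covered exactly when its parent is not open.

*Claim 1: At most $2tq$ leaves cease to be covered.*

The open set is closed under taking descendants. Let $\Phi$ be the sum of the heights of its maximal nodes; initially $\Phi=0$. Suppose an experiment opens a node $\hat u$ that was not open. The maximal open node at or above $u$ then ceases to be maximal, and the height of $\hat u$ exceeds its height by at most $t$. So each experiment increases $\Phi$ by at most $t$. Every uncovered leaf lies below a maximal open node of positive height. By (1) there are at most $2\Phi\le2tq$ such leaves.

*Claim 2: While $v$ is covered, the restricted run can be simulated efficiently from $\mathrm{side}(v)$ alone.*

The simulator keeps track of the open nodes, so it can tell before answering whether an experiment would uncover $v$. Suppose it must answer correctly in the layer of $u$, with $v$ remaining covered. Then $\hat u$ is off the spine of $v$. In particular $\hat u$ is not the root, so it is exactly $t$ steps above $u$.

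The label of $\hat u$ can be computed from $\mathrm{side}(v)$. It determines the label of $u$ and the $t$ tag bits that make up $\mathrm{ad}(u)$. By (2), these determine the whole layer of $u$.

*Claim 3: A hit occurs with probability at most $q/2^t+\nu$.*

For a node $v$ that is not a leaf, let $B_{v,j}$ be the event that experiment $j$ of the restricted run is in the layer of $v$, and $v$ is not open at that time. By Claim 2, this event and the site tested can be computed from $\mathrm{side}(v)$ and the predictor's coins.

If the tags on the spine were independent and uniform, $\mathrm{ad}(v)$ would be uniform and independent of that site. So Lemma 4.2 gives
$$\Pr[B_{v,j}\text{ and experiment }j\text{ is a hit}]\le2^{-t}\Pr[B_{v,j}]+\nu.$$
For each $j$ the events $B_{v,j}$ are disjoint. Summing over the polynomially many pairs $(v,j)$ proves the claim.

Now fix a leaf $x$. The truth value of $p(o_x)$ is determined by the first tag bit of $x$, and would be uniform if that bit were. By Claim 2 and Lemma 4.2, in the restricted run
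$$\Pr[x\text{ stays covered and }p(o_x)\text{ is guessed correctly}]\le\tfrac12\Pr[x\text{ stays covered}]+\nu.$$
Averaging over $x$ and using Claim 1, the restricted run has score at most $1/2+tq/2^t+\nu$. Adding the probability of a hit proves the lemma. ■

**Lemma 4.4:** For $g$ copies, a predictor that performs at most $g2^t/\lambda^3$ experiments has score at most $1/2+o(1)$.

**Proof:** Call a copy *busy* if more than $2^t/\lambda^2$ experiments are performed in it. In every run, at most a fraction $1/\lambda$ of the copies are busy.

For each copy $\tau$, form a single-copy predictor. It chooses the labels of the other copies itself and simulates the given predictor. If $\tau$ is about to become busy, it stops and guesses arbitrarily. By Lemma 4.3 its score is at most $1/2+(t+1)/\lambda^2+\nu$.

The original predictor's score on $\tau$ exceeds this by at most the probability that $\tau$ is busy. Its overall score is therefore at most
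$$\frac12+\frac{t+1}{\lambda^2}+\frac1\lambda+\nu,$$
and $t=O(\log\lambda)$. ■

**Proof of Theorem 4.1:** Choose a large constant $K$, and set
$$\log_2g=\lceil\alpha K\log_2\lambda\rceil,\qquad t=\lceil\tfrac12(1-\alpha)K\log_2\lambda\rceil.$$
By (3), $\log_\lambda N=\alpha K+O(1)$ and $\log_\lambda\ell=K+O(1)$, with constants independent of $K$. So $\ell^{\alpha-\varepsilon}\le N\le\ell^{\alpha+\varepsilon}$ when $K$ is large.

Let $q=(N\ell)^{1/2-\varepsilon}$. By (3), $q\le g2^t\lambda^{c-\varepsilon K}$, and also $g2^t\ge\lambda^{K/2}$. For large $K$ it follows that $(q+1)\lambda\le g2^t/\lambda^3$. Lemmas 4.4 and 2.4 show that the family is $q$-hard. ■

### 4.4. Removing the Background Predicates.

The background relations above are large, but they are regular enough to be replaced by a few clauses.

**Proposition 4.5:** The hardness statement of Theorem 4.1 also holds for problems of width 2 with no background predicates, in function-free languages with constants 0 and 1, where $U$ is the set of all ground atoms.

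**Proof:** Name a node by a triple $(i,a,k)$. Here $2^i$ is the number of leaves below it, $a\in\{0,1\}^{t-i}$ names a vertex of the unstretched tree, and $k\in\{0,1\}^i$ is a counter along the stretched path. The parent is obtained by adding one to $k$. If $k$ is all ones and $a=a'e$, the parent is instead $(i+1,a',0^{i+1})$, and the child number is $e$.

For each $i$ and each wire of a site, introduce a predicate whose arguments are the bits of the copy number, of $a$ and $k$, and of the site address. For the gates that compute the $o_x$, introduce one predicate per level of the OR tree, with correspondingly fewer address bits. The ground atoms are then exactly the wires.

A gate inside a site or an OR tree is defined by one or two clauses. For an input rail, split cases on the last address bit, on the number of trailing ones of $k$, and on $e$ when $k$ is all ones. In each case the arguments of the two exit wires are obtained by copying variables and inserting constants. This takes $O(t)$ clauses per predicate, and no case matches the root. Put all these clauses in both $H$ and $T^*$.

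Finally, replace each base-case hypothesis by at most $4\lambda+1$ unit clauses with the same instances. The distribution of $M$ is unchanged, and (3) holds with a larger $c$. ■

## 5. Inferring Small Theories.

In practice $H$ is long and the true theory is short. By Proposition 2.2, an algorithm with unlimited time then pays only logarithmically for the length of $H$. A polynomial-time algorithm may have to pay almost linearly.

**Theorem 5.1:** Assume that one-way functions exist. For every $w\ge2$ and $\varepsilon>0$ there is a family of problems of width $w$, with background predicates and $\ell\to\infty$, in which $|T^*|\le\ell^\varepsilon$ and which is both $N^{1-\varepsilon}$-hard and $\ell^{1-1/w-\varepsilon}$-hard.

This time true atoms carry the computation. A true atom can have a great many possible derivations, and testing it does not tell which one succeeded. Even one step backwards is therefore expensive, and the tree needs no stretching.

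**Proof:** Label the complete binary tree of depth $t$ as in Section 4.1, where $t=\lceil K\log_2\lambda\rceil$ for a large constant $K$. A node $v$ of depth $d$ has $W(v)=2^{t-d}$ leaves below it, and we give it $W(v)$ sites. Its address $\mathrm{ad}(v)$ is the first $t-d$ bits of its tag.

*The sites.* Divide each address into at most $w-1$ blocks of at most $\lceil t/(w-1)\rceil$ bits. Each site contains a copy of $\Gamma$. For each child, each block of that child's address, and each possible value of the block, the site also has a *selector wire*. This is the AND of the output rails that spell that value, built from binary gates. The *layer* of a node consists of the wires of its sites.

*The theory.* Now $p(X)$ is to be true exactly when wire $X$ is on. There is one recursive hypothesis,
$$p(X)\leftarrow\mathrm{link}(X,Y_1,\ldots,Y_w)\ \&\ p(Y_1)\ \&\cdots\&\ p(Y_w).$$
By choosing the relation link, and repeating arguments where necessary, we give it the following instances.

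- An AND gate is derived from its two inputs together, and an OR gate from either input.
- Let $v'$ be a child of $v$. For each site of $v$, one instance derives input rail $(j,\beta)$ of site $(v',z)$. Its condition consists of that site's output rail $(j,\beta)$ for $v'$ and its selector wires for the blocks of $z$.

The other hypotheses are the unit clauses $p(a)$, one for each input rail $a$ of each site of the root. The theory $T^*$ consists of the recursive clause and the $2\lambda$ unit clauses that spell the root label at the root's address.

Property (2) again holds by induction. A leaf has just one site. The test set consists of the atoms, one per leaf, of the input rail saying that the first tag bit is 1. For a constant $c$ independent of $K$, and all large $\lambda$,
$$|T^*|=2\lambda+1,\qquad N=4\lambda2^t+1,\qquad 2^t\le\ell\le2^{tw/(w-1)}\lambda^c.\tag{4}$$

*The analysis.* Consider a predictor with at most $2^t/\lambda^2$ experiments. Let an experiment in the layer of $v$ charge $1/W(v)$ to each leaf below $v$. The total charge is at most $2^t/\lambda^2$, so at most a fraction $1/\lambda$ of the leaves are charged more than $1/\lambda$.

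Fix a leaf $x$. Truncate the predictor so that it stops and guesses arbitrarily just before the charge of $x$ would exceed $1/\lambda$. In a restricted run of the truncated predictor, answer *false* to every experiment in a layer on the spine of $x$, and answer the others correctly. This run can be computed from $\mathrm{side}(x)$. By (2), it agrees with the real truncated run unless it tests a site $(v,\mathrm{ad}(v))$ with $v$ on the spine.

If the tags on the spine were independent and uniform, the probability of such a test would be at most $1/\lambda$, the bound on the charge. The restricted run would also guess the bit of $x$ correctly with probability exactly $1/2$. By Lemma 4.2, both statements hold up to $\nu$ for the actual tags.

Averaging over $x$ and allowing for the truncation, the score is at most $1/2+2/\lambda+\nu$. By Lemma 2.4 the family is $(2^t/\lambda^4)$-hard. For large $K$, (4) shows that $2^t/\lambda^4$ is at least both $N^{1-\varepsilon}$ and $\ell^{1-1/w-\varepsilon}$, and that $|T^*|\le\ell^\varepsilon$. ■

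## 6. Concluding Remarks.

Assuming one-way functions, three conclusions follow for finite Horn problems of bounded width at least 2.

*Conjecture and refutation is essentially optimal in the worst case.* Algorithm 1 discards one hypothesis at a time, and only after exhibiting a counterexample to it. Measured by $N$ and $\ell$, no polynomial-time method has a better exponent, even with arbitrary conjectures.

*Testable predicates do not make a theory cheap to discover.* They make polynomial-time inference possible. Yet the case $\alpha=0$ of Theorem 4.1 gives models that $\ell^\varepsilon$ facts would identify with unlimited time, and that need almost $\sqrt\ell$ facts in polynomial time.

*Simplicity cannot always be exploited efficiently.* For large $w$, Theorem 5.1 gives very short theories for which polynomial-time inference needs $\ell^{1-1/w-\varepsilon}$ facts, close to the $\ell$ needed to test every atom.

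The hard problems here are constructed, and the bounds say nothing about particular programs such as those in Shapiro's experiments. The exact dependence on the size of the true theory also remains open. For example, when $N=\sqrt\ell$ and $|T^*|=\ell^{\varepsilon}$, our constructions give a lower bound near $\ell^{1/2}$, while the bound for Algorithm 1 is $O(\ell^{3/4})$.
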